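# A Tight Reduction from Cooperative Inverse Reinforcement Learning to Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hadfield-Menell et al. (2016) reduced the computation of optimal policy pairs in cooperative inverse reinforcement learning (CIRL) to a POMDP. We replace that POMDP with a finite, fully observed MDP and determine how large the MDP must be. With $k$ reward parameters, $|\mathcal S|2^k$ states suffice, and the infinite-horizon game can be solved exactly in time $2^{O(k)}$ times a polynomial. When rewards are linear in a fixed number $d$ of features, every prior, including a continuous one, can be replaced at a loss of $\varepsilon$ by a prior on $O(\varepsilon^{-(d-1)/2})$ points. This bound does not depend on the states, actions, or horizon. Both reductions are tight: unconditionally, the robot may need $k-O(\log k)$ bits of memory to act optimally and $\Omega(\varepsilon^{-(d-1)/2})$ bits to act $\varepsilon$-optimally. Under the Satisfiability Hypothesis, no algorithm improves the exponent $(d-1)/2$ in the running time.

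## 1 Introduction

"*What casts the pall over our victory celebration? It is the curse of dimensionality.*" Bellman (1961) was describing what remains to be done once a problem has been reduced to dynamic programming. Value alignment is in this position. In a CIRL game, a human $\mathbf H$ and a robot $\mathbf R$ share a reward function whose parameter $\theta\in\Theta$ is known only to $\mathbf H$. The main theorem of Hadfield-Menell et al. (2016) turns the search for an optimal policy pair into a POMDP with $|\mathcal S||\Theta|$ hidden states.

That theorem leaves two difficulties. The first is that POMDPs have a continuum of beliefs, and their infinite-horizon threshold problem is undecidable (Madani et al., 2003). The reduction therefore gives no exact algorithm for discounted games. The second is that $\Theta$ is usually a continuous set of feature weights, as it is in both examples of the original paper. The hidden state space is then infinite. We remove both difficulties.

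**Reduction to a finite MDP.** Against a deterministic human policy, the robot's belief is always the prior restricted to a subset of $\Theta$. This gives a fully observed MDP with at most $|\mathcal S|2^{|\Theta|}$ states. We solve it exactly in time $2^{O(|\Theta|)}$ and approximately in time $2^{|\Theta|}$, up to polynomial factors, for every discount factor (Theorem 1).

**Continuous reward spaces.** For $d$ features, rounding the direction of $\theta$ to accuracy $\varepsilon$ leaves about $\varepsilon^{-(d-1)}$ parameters. Our main result is that the square root of this number is enough, for every prior (Theorem 2). The reason is that the human best-responds, which makes the value of each robot policy convex in $\theta$. We obtain an approximation scheme that is polynomial in the size of the game for fixed $d$ and $\varepsilon$.

**Matching lower bounds.** We construct small games in which the robot must remember essentially all of the information that these reductions keep (Theorem 3). The worst-case memory needed for $\varepsilon$-optimal assistance is thus $\Theta_d(\varepsilon^{-(d-1)/2})$ bits.

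## 2 Related Work

Our results draw on three lines of work: algorithms for CIRL, finite belief spaces, and quadrature.

**Solving CIRL games.** The closest improvement of the POMDP reduction is due to Malik et al. (2018). They put the human's best response inside the Bellman update, which saves a factor $|\mathcal A^{\mathbf H}|^{|\Theta|}$ per backup. Their exact method still enumerates conditional plans, whose number before pruning is doubly exponential in the horizon. Laidlaw et al. (2025) and Lazarski and Fisac (2026) develop methods for large games and for computation at run time. Ananthakrishnan et al. (2026) study repeated games in which each round is one human action followed by one robot action. They obtain a $1-1/e$ approximation and show by a reduction from maximum coverage that this ratio is optimal. Our hard instances also use coverage. Our guarantees are additive, can be made arbitrarily small, and hold for every horizon.

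**Finite belief spaces.** The POMDP reduction is an instance of the coordinator construction of Nayyar et al. (2013). The idea that deterministic prescriptions make beliefs into sets is known. It underlies the team belief DAG of Zhang et al. (2023) for finite game trees, and a related finiteness property holds for deterministic POMDPs (Littman, 1996; Bonet, 2009). Theorem 1(a) applies this idea to CIRL. The further point in Theorem 1 is that a single finite model serves the whole infinite-horizon stochastic game and can be solved in singly exponential time.

**Quadrature and convex geometry.** Convexity of values in reward weights is standard in multi-objective planning (Barrett and Narayanan, 2008). To exploit it, we use a quadrature rule assembled from known tools: the entropy bound of Bronshtein (1976), duality of entropy (Artstein et al., 2004), partial coloring (Beck, 1981), and merge-and-reduce (Chazelle and Matoušek, 1996). Thinning a measure by repeated colorings is also used to approximate zonoids (Matoušek, 1996), and Ullrich (2026) applies entropy duality to discrepancy. For $d\ge6$, random sampling and a chaining bound would give a rule of the same size. Partial coloring handles every $d$ and is deterministic.

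## 3 Reducing CIRL to a Finite MDP

This section states the two reductions and the lower bounds. Proofs are in the appendix.

### 3.1 Formulation

**Definition 1.** A *CIRL game* $M$ consists of:

- finite sets $\mathcal S,\mathcal A^{\mathbf H},\mathcal A^{\mathbf R}$ of states and actions, and an initial state $s_0$;
- transition probabilities $T(s'\mid s,a,b)$, where $a\in\mathcal A^{\mathbf H}$ and $b\in\mathcal A^{\mathbf R}$;
- a parameter set $\Theta$ with a prior $\mu$, and rewards $R(s,a,b;\theta)\in[-1,1]$;
- a discount factor $\gamma\in[0,1)$.

The *public history* $h$ lists the states so far and the past actions of both players. A robot policy $\sigma$ maps $h$ to an action, and a human policy $\pi$ maps $(h,\theta)$ to an action. The value of the pair is
$$\mathbb E\Big[(1-\gamma)\sum_{t\ge0}\gamma^tR(s_t,a_t,b_t;\theta)\Big].$$
We write $\mathrm{OPT}$ for the supremum of this value and $|M|$ for the bit length of the tables describing $M$.

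Randomization cannot increase $\mathrm{OPT}$, since one may fix the random seeds. A random initial state is public, so it is handled by conditioning $\mu$ on it and solving one game for each initial state. An undiscounted game with $L$ rounds is also covered: put the time in the state, take $\gamma=1-1/(2L)$, and multiply the reward at time $t$ by $\gamma^{-t}/2$. The new value is one quarter of the average reward per round.

Let $W_\sigma(\theta)$ be the value that a human with parameter $\theta$ obtains by best-responding to $\sigma$, and put
$$J_\mu(\sigma)=\int W_\sigma(\theta)\,d\mu(\theta).$$
We call $\sigma$ *$\varepsilon$-optimal* if $J_\mu(\sigma)\ge\mathrm{OPT}-\varepsilon$. It has *$N$ memory states* if it can be implemented with a variable $m_t$ taking $N$ values, where $m_0$ is fixed, $b_t$ is a function of $(m_t,s_t)$, and $m_{t+1}$ is a function of $(m_t,s_t,a_t,b_t)$.

### 3.2 Structural Results for Finite Reward Spaces

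Let $|\Theta|=k$. We discard parameters of probability zero.

**Definition 2.** The *subset MDP* $M^+$ has states $(s,B)$ with $\emptyset\ne B\subseteq\Theta$, and starts at $(s_0,\Theta)$. An action is a pair $(b,\delta)$ with $b\in\mathcal A^{\mathbf R}$ and $\delta:B\to\mathcal A^{\mathbf H}$. Its reward is
$$\frac1{\mu(B)}\sum_{\theta\in B}\mu(\theta)R(s,\delta(\theta),b;\theta).$$
Writing $B_a=\delta^{-1}(a)$, the next state is $(s',B_a)$ with probability $T(s'\mid s,a,b)\,\mu(B_a)/\mu(B)$. The discount factor is $\gamma$.

**Theorem 1.** *Let $M$ be a CIRL game with $k$ reward parameters.*

*(a) Every policy pair in $M$ has the same value as some deterministic policy in the fully observed MDP $M^+$, and conversely.*

*(b) $\mathrm{OPT}$ and an optimal policy pair can be computed exactly in time $2^{O(k)}\mathrm{poly}(|M|)$.*

*(c) $\mathrm{OPT}$ can be computed to within $\varepsilon$ in time $2^k\,\mathrm{poly}(|M|,1/\varepsilon)$. An $\varepsilon$-optimal pair can be executed within the same time bound per step.*

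**Corollary 1.** *Some optimal robot policy has at most $2^k$ memory states.*

**Remark 1.** The MDP $M^+$ can have $|\mathcal A^{\mathbf H}|^k|\mathcal A^{\mathbf R}|$ actions, but the algorithms never enumerate them. The discount factor affects the running times only through its bit length.

### 3.3 Linear Rewards and Arbitrary Priors

**Definition 3.** A CIRL game is *linear of dimension $d$* if $\Theta\subseteq[-1,1]^d$ and $R(s,a,b;\theta)=\phi(s,a,b)^\top\theta$, where $\|\phi(s,a,b)\|_1\le1$.

The prior may be any Borel probability measure. For algorithms, it is given either as a finite list or by an oracle that approximates the probabilities of boxes. Constants in $O_d$ and $\Omega_d$ depend only on $d$.

**Example.** In the office-supply game of Hadfield-Menell et al. (2016), a uniformly distributed number in $[0,1]$ sets the worth of paperclips relative to staples. After rescaling, $W_\sigma$ is a convex 1-Lipschitz function of this number. Replace the prior by the midpoints of $k$ equal intervals. If the slope of $W_\sigma$ rises by $r$ across an interval, its mean there exceeds its midpoint value by at most $r/(8k)$. The rises sum to at most 2, so the total error is at most $1/(4k^2)$. Hence $O(\varepsilon^{-1/2})$ parameters suffice.

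This calculation depends on uniformity, since another prior could concentrate near a kink of $W_\sigma$. The next theorem adapts the points and their weights to the prior.

**Theorem 2.** *Fix $d\ge2$. For every prior $\mu$ on $[-1,1]^d$ and every $\varepsilon\in(0,1)$, there is a prior $\nu$ on $[-1,1]^d$ with*
$$k=O_d\big(\varepsilon^{-(d-1)/2}\big)$$
*atoms such that $|J_\mu(\sigma)-J_\nu(\sigma)|\le\varepsilon/2$ for every linear game of dimension $d$ and every robot policy $\sigma$.*

*Consequently, every such game reduces to an MDP with at most $|\mathcal S|2^k$ states, whose solution gives an $\varepsilon$-optimal robot policy with at most $2^k$ memory states. This policy, an estimate of $\mathrm{OPT}$ to within $\varepsilon$, and the human's best response for any given rational $\theta$ can be computed deterministically in time*
$$2^{O_d(\varepsilon^{-(d-1)/2})}\,\mathrm{poly}(|M|).$$

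**Remark 2.** The prior $\nu$ depends only on $\mu$ and $\varepsilon$, so it can be reused across tasks. The true parameter need not be an atom of $\nu$. The robot plans as though it were, and the human best-responds using her actual preferences.

### 3.4 Lower Bounds

Our memory bounds are unconditional. The time bound uses the *Satisfiability Hypothesis* (SH) of Stearns and Hunt (1990): there is no $\delta>0$ for which 3SAT on inputs of length $n$ can be decided in time $2^{O(n^{1-\delta})}$. We avoid the stronger Exponential Time Hypothesis, of which refutations were announced in 2026 (see MIT Hardness Group et al., 2026).

**Theorem 3.** *Fix $d\ge2$. The following hold for linear games of dimension $d$.*

*(a) For every $k$, there is a game with $k$ parameters and size $\mathrm{poly}(k)$ in which every optimal robot policy needs at least $2^k/(k+1)$ memory states.*

*(b) For every sufficiently small $\varepsilon$, there is a game of size $\mathrm{poly}(1/\varepsilon)$ in which every $\varepsilon$-optimal robot policy needs $2^{\Omega_d(\varepsilon^{-(d-1)/2})}$ memory states.*

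*(c) Assume SH, and let $0<\delta<1$. No algorithm approximates $\mathrm{OPT}$ to within $\varepsilon$ in time $2^{O(\varepsilon^{-(1-\delta)(d-1)/2})}\mathrm{poly}(|M|)$, or in time $2^{O(|\Theta|^{1-\delta})}\mathrm{poly}(|M|,1/\varepsilon)$. This holds even for deterministic transitions.*

**Remark 3.** Parts (a) and (b) apply to any statistic that is updated from public observations and determines the robot's action. They therefore limit every MDP reduction of this kind. Part (b) also shows that the number of atoms in Theorem 2 is optimal up to a factor depending on $d$.

## 4 Conclusion and Future Work

CIRL games reduce to finite, fully observed MDPs. In the worst case, the robot needs one bit of memory per reward parameter. With linear rewards, the number of parameters that matter at accuracy $\varepsilon$ is of order $\varepsilon^{-(d-1)/2}$.

We have not optimized the constants that depend on $d$, and the algorithm is not practical in high dimension. Theorem 3 shows that general guarantees there require further assumptions. Like the original reduction, ours concerns the best that coordinated players can do. A natural next question is whether similar bounds hold for a noisily rational human, against whom beliefs are no longer restrictions of the prior.

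## 5 Appendix: Proofs

### 5.1 Finite Reward Spaces

**Proof of Theorem 1(a) and Corollary 1.** Fix a pair $(\pi,\sigma)$ and a public history $h=(s_0,a_0,b_0,\dots,s_t)$ of positive probability. Let $B(h)$ be the set of parameters for which $\pi$ would have produced $a_0,\dots,a_{t-1}$ along $h$. Neither $T$ nor $\sigma$ depends on $\theta$, so
$$\Pr(\theta,h)=\mu(\theta)\,\mathbf 1[\theta\in B(h)]\prod_{u<t}T(s_{u+1}\mid s_u,a_u,b_u).$$
The posterior given $h$ is therefore $\mu(\cdot\mid B(h))$.

Take $b=\sigma(h)$, and let $\delta$ be the restriction of $\pi(h,\cdot)$ to $B(h)$. The conditional expected reward and the conditional law of the next pair $(s,B)$ are then those of Definition 2. A history of $M^+$ determines the public history, because $a_u$ is the value of the decision rule at time $u$ on the next, nonempty, subset. These choices thus form a policy of $M^+$ with the same value.

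Conversely, given a deterministic policy of $M^+$, both players can track its history from public information. When it prescribes $(b,\delta)$, the robot plays $b$ and the human plays $\delta(\theta)$. The same calculation shows that the values agree.

A finite discounted MDP has an optimal stationary deterministic policy. To follow it, the robot stores $B$ and replaces it by $B_a$ after seeing $a$. If $B$ becomes empty, the robot plays a fixed action forever. This defines a policy on all histories with at most $2^k$ memory states. ∎

**Proof of Theorem 1(b).** For a function $V$ with $V(s,\emptyset)=0$, define
$$Q_V(s,a,b,C)=(1-\gamma)\sum_{\theta\in C}\mu(\theta)R(s,a,b;\theta)+\gamma\sum_{s'}T(s'\mid s,a,b)V(s',C)$$
and
$$(\mathcal TV)(s,B)=\max_b\max_{(B_a)}\sum_aQ_V(s,a,b,B_a). \tag{1}$$
The inner maximum is over partitions of $B$ indexed by $\mathcal A^{\mathbf H}$, with empty parts allowed.

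This is the Bellman operator of $M^+$, with values multiplied by $\mu(B)$. It is monotone and is a $\gamma$-contraction in the norm $\max_{s,B\neq\emptyset}|V(s,B)|/\mu(B)$. Its fixed point $V^*$ satisfies $V^*(s_0,\Theta)=\mathrm{OPT}$.

Number the human's actions $1,\dots,r$. Minimize $\sum_{s,B}V(s,B)$ subject to $V(s,\emptyset)=0$ and, for all $s,b,B$,
$$\begin{aligned}
Y_1(s,b,B)&\ge Q_V(s,1,b,B),\\
Y_j(s,b,B)&\ge Y_{j-1}(s,b,B\setminus C)+Q_V(s,j,b,C)\qquad(2\le j\le r,\ C\subseteq B),\\
V(s,B)&\ge Y_r(s,b,B).
\end{aligned}$$
A function $V$ extends to a feasible solution exactly when $V\ge\mathcal TV$. Every such $V$ dominates $V^*$, so the optimal $V$ is $V^*$.

There are $3^k$ pairs $C\subseteq B$. The linear program therefore has size $3^k\mathrm{poly}(|M|)$ and can be solved in time polynomial in that size. Running the recursion for $Y_j$ with maxima at $V=V^*$ and backtracking recovers the maximizers in (1). ∎

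For part (c) we use fast subset convolution (Björklund et al., 2007). If $f,g$ are integer functions on the subsets of a $k$-element set, bounded in absolute value by $U$, then $\max_{C\subseteq B}[f(C)+g(B\setminus C)]$ can be computed for all $B$ in total time $2^k\mathrm{poly}(k,U)$.

**Proof of Theorem 1(c).** Assume $\varepsilon\le1$, and let $\tau=1/\lceil2k/\varepsilon\rceil$. We compute an approximation $\widetilde V$ in order of increasing $|B|$. Once $\widetilde V(\cdot,C)$ is known, let $\widetilde Q(s,a,b,C)$ be $Q_{\widetilde V}(s,a,b,C)$ rounded down to a multiple of $\tau$. Both vanish at $C=\emptyset$.

Call a partition *proper* if it has at least two nonempty parts. Let $G(s,B)$ be the maximum of $\sum_a\widetilde Q(s,a,b,B_a)$ over $b$ and proper partitions of $B$, or $-3$ if there are no such partitions. This uses only sets smaller than $B$. Define $\widetilde V(\cdot,B)$ as the solution of
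$$\widetilde V(s,B)=\max\Big\{G(s,B),\ \max_{a,b}Q_{\widetilde V}(s,a,b,B)\Big\}. \tag{2}$$
This is a discounted optimal stopping problem on $\mathcal S$. Its solution is monotone in $G$, and it changes by at most $c$ when $G$ changes by at most $c$. By (1), $V^*(\cdot,B)$ solves the same problem with $G$ computed from $Q_{V^*}$.

We claim that, for nonempty $B$,
$$0\le V^*(s,B)-\widetilde V(s,B)\le(2|B|-2)\tau .$$
If this holds for a set $C$, then $0\le Q_{V^*}-\widetilde Q\le(2|C|-1)\tau$ on $C$. Summing over the nonempty parts of a proper partition of $B$ gives an error of at most $(2|B|-2)\tau$ in $G$. The claim follows by induction. In particular, the error at $(s_0,\Theta)$ is at most $\varepsilon$, and every value of $\widetilde Q$ and every sum over a proper partition lies in $[-2,2]$.

To compute $G$ on all sets of size $j$, temporarily set $\widetilde Q=-3$ on sets of size at least $j$. For each $(s,b)$, convolve the $r$ functions $\widetilde Q(s,a,b,\cdot)/\tau$. An improper partition of a set of size $j$ receives value $-3$, so maximizing over $b$ and multiplying by $\tau$ gives $G$. Each of the $2^k-1$ problems (2) is solved by a linear program of size $\mathrm{poly}(|M|,\log(1/\tau))$. The total time is as stated.

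Finally, consider the stationary policy that chooses a maximizing option in (2). It never chooses the dummy value $-3$, because never stopping earns at least $-1$. All rounding was downward, so $\widetilde V$ is at most its image under this policy's evaluation operator. By monotonicity and contraction, the policy's value is at least $\widetilde V(s_0,\Theta)$. At any visited state, its partition can be recovered from the stored convolutions in time $2^k\mathrm{poly}(|M|,1/\varepsilon)$. ∎

### 5.2 Linear Rewards

Let $\mathcal C$ be the set of convex functions on $\mathbb R^D$ that are 1-Lipschitz for $\|\cdot\|_\infty$. For probability measures on $[0,1]^D$, put
$$\Delta(\lambda,\lambda')=\sup_{f\in\mathcal C}\Big|\int f\,d\lambda-\int f\,d\lambda'\Big|.$$
Let $\mathcal F$ consist of those $f\in\mathcal C$ with $|f|\le1$ on $[0,1]^D$. Subtracting $f(0)$ shows that the supremum may be taken over $\mathcal F$. The class $\mathcal F$ is convex and contains the constants $0$ and $1$.

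For finitely supported rational measures, $\Delta$ can be computed by linear programming. Indeed, numbers $f_i$ are the values of some $f\in\mathcal C$ at points $x_i$ exactly when there are vectors $g_i$ with $\|g_i\|_1\le1$ and $f_j\ge f_i+g_i^\top(x_j-x_i)$ for all $i,j$.

We use three published results. Write $\mathcal N(K,K')$ for the number of translates of $K'$ needed to cover $K$, and $B_2$ for the Euclidean unit ball. The polar of $K$ is $K^\circ=\{z:z^\top y\le1\text{ for all }y\in K\}$.

- **Entropy of convex functions** (Bronshtein, 1976; see also Guntuboyina and Sen, 2013). There is a constant $c_D$ such that, for $0<\eta\le1$, the class $\mathcal F$ is covered by at most $\exp(c_D\eta^{-D/2})$ balls of radius $\eta$ in the supremum norm on $[0,1]^D$.
- **Duality of entropy** (Artstein et al., 2004, Theorem 1). There are universal constants $\alpha,\beta>0$ such that $\mathcal N(B_2,\alpha K^\circ)\le\mathcal N(K,B_2)^\beta$ for every origin-symmetric convex body $K$ in every dimension.
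- **Hoeffding's inequality**, in the following form. At most $2^qe^{-q/8}$ binary strings of length $q$ lie within Hamming distance $q/4$ of a given string.

**Lemma 1.** *There is $n_0=n_0(D)$ with the following property. If a probability measure $\lambda$ on $[0,1]^D$ has $n\ge n_0$ atoms, then some probability measure $\lambda'$ on at most $23n/24$ of these atoms satisfies $\Delta(\lambda,\lambda')=O_D(n^{-2/D})$. For rational $\lambda$, it can be found in time $3^n$ times a polynomial in the input length.*

*Proof.* Order the atoms $x_i$ by increasing weight $w_i$, and let $q=\lfloor n/2\rfloor$. Then $w_i\le2/n$ for $i\le q$. Put $\eta=(32\beta c_D/q)^{2/D}$, and take $n_0\ge2$ large enough that $\eta\le1$. Define
$$A=\{(w_if(x_i))_{i\le q}:f\in\mathcal F\},\qquad t=\frac{2\eta\sqrt q}{n},\qquad K=\overline{A-A}+tB_2.$$
The set $K$ is a symmetric convex body. It contains $A$, since $0\in A$.

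By Bronshtein's bound, $A$ is covered by at most $\exp(c_D\eta^{-D/2})$ Euclidean balls of radius $t$. Hence
$$\mathcal N(K,3tB_2)\le\exp(2c_D\eta^{-D/2})=e^{q/(16\beta)}.$$
Apply duality to $K/(3t)$ and scale by $\sqrt q$. This shows that $\{-1,1\}^q\subseteq\sqrt q\,B_2$ is covered by at most $e^{q/16}$ translates of $\rho K^\circ$, where
$$\rho=3\alpha t\sqrt q\le3\alpha\eta.$$

One translate contains at least $2^qe^{-q/16}$ sign vectors. By Hoeffding's inequality, two of them, $u$ and $v$, differ in more than $q/4$ coordinates. The vector $z=(u-v)/2\in\{-1,0,1\}^q$ lies in $\rho K^\circ$, so
$$\Big|\sum_{i\le q}z_iw_if(x_i)\Big|\le\rho\qquad\text{for all }f\in\mathcal F. \tag{3}$$
After replacing $z$ by $-z$ if necessary, more than $q/8\ge n/24$ of its entries equal $-1$.

Replace $w_i$ by $(1+z_i)w_i$ for $i\le q$. The resulting measure is nonzero, nonnegative, and has at most $23n/24$ atoms. By (3) with $f=1$, its mass is within $\rho$ of 1. Normalizing it therefore changes the integral of any $f\in\mathcal F$ by at most $\rho$. The normalized measure $\lambda'$ satisfies $\Delta(\lambda,\lambda')\le2\rho=O_D(n^{-2/D})$.

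To find such a measure, try every $z\in\{-1,0,1\}^q$ with more than $q/8$ entries equal to $-1$, and keep the one that minimizes $\Delta$. ∎

Applying Lemma 1 directly to a fine grid would take too long. The next proof applies it only to measures with $O_D(m)$ atoms.

**Lemma 2.** *For every finitely supported probability measure $\lambda$ on $[0,1]^D$ and every integer $m\ge n_0$, there is a probability measure $\lambda'$ with at most $m$ atoms and $\Delta(\lambda,\lambda')=O_D(m^{-2/D})$. For rational $\lambda$, it can be found in time $2^{O_D(m)}$ times a polynomial in the input length.*

*Proof.* Let $\ell_0=\lceil(2/D)\log_2m\rceil$. Partition $[0,1]^D$ into dyadic cubes of side $2^{-\ell_0}$, and move the mass of each cube to its lower corner. The cost in $\Delta$ is at most $2^{-\ell_0}\le m^{-2/D}$. The dyadic tree down to this level has $O_D(m^2)$ cubes.

Process the tree from the leaves to the root, leaving at most $m$ atoms in each processed cube. A cube $I$ of side $2^{-\ell}$ inherits at most $2^Dm$ atoms from its children. While more than $m$ remain, rescale $I$ to the unit cube, normalize its mass, apply Lemma 1, and undo both scalings. This preserves the mass $w(I)$ of $I$. At most $17D$ applications are needed, since $(23/24)^{17}<1/2$.

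If $f\in\mathcal C$ and $x_I$ is the lower corner of $I$, then $x\mapsto2^\ell f(x_I+2^{-\ell}x)$ belongs to $\mathcal C$. Each application therefore costs $O_D(w(I)2^{-\ell}m^{-2/D})$. The masses at each level sum to 1, so the total cost is
$$O_D\Big(m^{-2/D}\sum_{\ell\ge0}2^{-\ell}\Big)=O_D(m^{-2/D}).$$

To control bit lengths, keep all weights multiples of $m^{-5}$. Round them down initially, giving the leftover mass to one atom. After each application of Lemma 1, do the same within the current cube. In total this moves $O_D(m^3\cdot m^{-5})$ mass, at a cost of $O_D(m^{-2})\le O_D(m^{-2/D})$. There are $O_D(m^2)$ applications, each taking time $2^{O_D(m)}$. ∎

**Proof of Theorem 2.** Fix a game and a robot policy $\sigma$. For a human strategy $\pi$ that depends only on the public history, let
$$\Phi(\pi,\sigma)=\mathbb E\Big[(1-\gamma)\sum_t\gamma^t\phi(s_t,a_t,b_t)\Big].$$
This vector does not depend on $\theta$, and $\|\Phi(\pi,\sigma)\|_1\le1$. We have
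$$W_\sigma(\theta)=\sup_\pi\Phi(\pi,\sigma)^\top\theta.$$
So $W_\sigma$ extends to a convex, positively homogeneous function on $\mathbb R^d$ that is 1-Lipschitz for $\|\cdot\|_\infty$. Also $\mathrm{OPT}=\sup_\sigma J_\mu(\sigma)$, since approximate best responses can be chosen constant in $\theta$ on the cells of a fine grid.

We construct $\nu$ in three steps.

1. Move $\mu$ to a grid of mesh proportional to $\varepsilon$, and round the probabilities to rationals with $O_d(\log(2/\varepsilon))$ bits. With suitable constants, this changes $\int W_\sigma\,d\mu$ by at most $\varepsilon/4$ and leaves $O_d(\varepsilon^{-d})$ atoms.
2. Replace each atom $\theta\ne0$ of weight $w$ by an atom at $\theta/\|\theta\|_\infty$ of weight $w\|\theta\|_\infty$. Put the remaining mass at $0$. By homogeneity, the integral of $W_\sigma$ is unchanged.
3. Assign each nonzero atom to a facet of $[-1,1]^d$ that contains it. Each of the $2d$ facets is the image of $[0,1]^{D}$, with $D=d-1$, under an affine map $\psi$ that doubles distances. Thus $\frac12W_\sigma\circ\psi\in\mathcal C$. Apply Lemma 2 to the normalized measure on each facet. Taking $m=O_d(\varepsilon^{-D/2})$ makes the total error at most $\varepsilon/4$.

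The result $\nu$ has $k\le2dm+1$ atoms. Its construction used neither the game nor $\sigma$, and $|J_\mu(\sigma)-J_\nu(\sigma)|\le\varepsilon/2$.

Use Theorem 1(b) and Corollary 1 to compute an optimal robot policy $\widehat\sigma$ for the prior $\nu$. For every $\sigma$,
$$J_\mu(\widehat\sigma)\ge J_\nu(\widehat\sigma)-\varepsilon/2\ge J_\nu(\sigma)-\varepsilon/2\ge J_\mu(\sigma)-\varepsilon.$$
The number $J_\nu(\widehat\sigma)$ is within $\varepsilon/2$ of $\mathrm{OPT}$. For a given $\theta$, the human's best response to $\widehat\sigma$ solves an MDP whose state consists of the world state and the robot's memory. This MDP has at most $|\mathcal S|2^k$ states. Every step takes time $2^{O_d(k)}\mathrm{poly}(|M|)$, where we may assume $k\ge m$. ∎

### 5.3 Lower Bounds

We first describe a simple family of games and then give them linear rewards.

An *offer game* has $k$ equally likely human types and $L$ rounds. Its state records the round. In each round, the state and the robot's action determine an *offer* $O\subseteq\{1,\dots,k\}$. The human either waits or leaves. If she leaves, she accepts the current offer, earning 1 if her type belongs to it and 0 otherwise. If she never leaves, she earns 0.

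Let $p_\sigma(i)$ be the probability that some offer contains $i$ when the human always waits. Since $\sigma$ is deterministic, she can predict the current offer. Her best response is to leave at the first offer that contains her type, which earns $p_\sigma(i)$. Define the *coverage* $\mathrm{cov}(\sigma)=\frac1k\sum_ip_\sigma(i)$.

**Lemma 3.** *Fix $d\ge2$ and let $D=d-1$. An offer game with $k$ types can be converted in polynomial time into a linear CIRL game of dimension $d$ with $k$ parameters, in which*
$$J_\mu(\sigma)=c+\kappa\,\mathrm{cov}(\sigma)\quad\text{for every }\sigma,\qquad\kappa\ge\frac{k^{-2/D}}{24d}.$$
*The numbers $c$ and $\kappa$ are computable in polynomial time and do not depend on $\sigma$. The conversion preserves deterministic transitions.*

*Proof.* Give the human the actions $0,1,\dots,k$. During the $L$ rounds, action 0 means waiting and every other action means leaving. After she leaves, the state records only the accepted offer and the time, and no action affects the transitions. At time $L$ the game enters an absorbing state labeled by the accepted offer $O$, or by $\emptyset$ if she never left. All earlier features are zero.

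Let $g=\lceil k^{1/D}\rceil$, and choose distinct points $x_1,\dots,x_k\in\{0,1/g,\dots,(g-1)/g\}^D$. Type $i$ has parameter $\theta_i=(x_i,1)$. In the absorbing state $O$, human action $j\ge1$ has features
$$\phi(O,j)=\frac1{3d}\Big(2x_j,\ -\|x_j\|_2^2+g^{-2}\mathbf 1[j\in O]\Big),$$
whatever the robot does. Action 0 has the same features as action 1. Then $\|\phi\|_1\le1$, and
$$\phi(O,j)^\top\theta_i=\frac1{3d}\Big(\|x_i\|_2^2-\|x_i-x_j\|_2^2+g^{-2}\mathbf 1[j\in O]\Big).$$
For $j\ne i$ we have $\|x_i-x_j\|_2^2\ge g^{-2}$, so $j=i$ maximizes this expression. Hence
$$W_\sigma(\theta_i)=\frac{\gamma^L}{3d}\Big(\|x_i\|_2^2+g^{-2}p_\sigma(i)\Big).$$
Take $\gamma=1-1/(2L)$, so that $\gamma^L\ge1/2$. Averaging over $i$ gives the claim with $\kappa=\gamma^L/(3dg^2)$, because $g\le2k^{1/D}$. ∎

**Proof of Theorem 3(a) and (b).** Consider an offer game with one initial round, whose offer is empty, followed by two phases of $k$ rounds.

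- In round $i$ of the first phase, the state displays a fresh uniform bit $y_i$. The offer is $\{i\}$ if $y_i=1$ and is empty otherwise. The state keeps a counter of the zeros seen, but does not retain the earlier bits.
- In round $i$ of the second phase, the robot may offer $\{i\}$ if the counter is positive. Doing so decreases the counter by one. Otherwise the offer is empty.

The game has size $\mathrm{poly}(k)$. The set $Y=\{i:y_i=0\}$ is a uniformly random subset of the types. Let $Z=Z(Y)$ be the set of types offered in the second phase when the human always waits. Since $|Z|\le|Y|$,
$$1-\mathrm{cov}(\sigma)=\frac{\mathbb E|Y\setminus Z|}{k}\ge\frac{\mathbb E|Y\triangle Z|}{2k}. \tag{4}$$
A robot that remembers $Y$ can take $Z=Y$, so the optimal coverage is 1.

Suppose that $\sigma$ has $N$ memory states in the game produced by Lemma 3. While the human waits, the second phase is determined by the memory state and the counter at its start. Thus $Z$ takes at most $(k+1)N$ values. If $\sigma$ is optimal, (4) forces $Z(Y)=Y$ for all $2^k$ sets $Y$. This proves (a).

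Now suppose that $(k+1)N\le e^{k/8}/2$. Hoeffding's inequality and a union bound over the values of $Z$ give $\Pr(|Y\triangle Z|\le k/4)\le1/2$. By (4), $\mathrm{cov}(\sigma)\le15/16$. Lemma 3 then gives
$$\mathrm{OPT}-J_\mu(\sigma)\ge\frac{k^{-2/D}}{384d}.$$
Choose the largest $k$ for which the right side exceeds $\varepsilon$. Then $k=\Theta_d(\varepsilon^{-D/2})$, and every $\varepsilon$-optimal policy has $N>e^{k/8}/(2k+2)$. This proves (b). ∎

For part (c) we use the quasi-linear PCP theorem (Ben-Sasson and Sudan, 2008; Dinur, 2007) in its gap form. There are a rational constant $\zeta>0$ and a polynomial-time map from 3-CNF formulas of length $n$ to 3-CNF formulas with $k\le n\,\mathrm{polylog}(n)$ clauses, with the following property. Satisfiable inputs remain satisfiable. For unsatisfiable inputs, every assignment violates at least a $\zeta$ fraction of the output clauses.

**Proof of Theorem 3(c).** Apply this map to a formula, and form a deterministic offer game whose types are the $k$ output clauses. In round $i$, the robot assigns a value to variable $i$. The offer is the set of clauses containing the literal that it makes true. Coverage equals the fraction of satisfied clauses, so its optimum is either 1 or at most $1-\zeta$.

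Apply Lemma 3 and set $\varepsilon=\zeta/(18dg^2)\le\kappa\zeta/3$. An estimate of $\mathrm{OPT}$ to within $\varepsilon$ distinguishes the two cases. The game has size $\mathrm{poly}(n)$, with $|\Theta|=k$ and $\varepsilon^{-D/2}=O_d(k)$. Either of the excluded algorithms would therefore decide 3SAT in time
$$2^{O(k^{1-\delta})}\mathrm{poly}(n)\le2^{O(n^{1-\delta/2})},$$
contradicting SH. ∎
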